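\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Large-Alphabet Codes against Adversaries with Arbitrary Knowledge Sets, with and without a Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender transmits $n$ symbols, and a jammer corrupts at most $t=pn$ of them, by {\em adding} to them or by {\em overwriting} them. His action on the $i$th symbol may depend only on the symbols in a fixed, publicly known {\em knowledge set} $K_i$. Dey, Jaggi and Langberg found the large-alphabet capacity for the {\em $d$-delay} sets $K_i=\{1,\dots,i-dn\}$, when the sender holds a private random {\em secret}. We ask what happens for arbitrary knowledge sets, and how much of the answer is owed to the secret.

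For every $n$, $t$ and $K_1,\dots,K_n$, and for both error models, we determine the optimal rate over large alphabets under average error, both with a secret and without one. The first is given by a combinatorial minimum, and the second by the least fixed point of an iteration.

For delay $d>0$ and large alphabets, removing the secret costs nothing against overwriting, but changes the additive capacity from $1-p$ to $\min\{1-p,(1-2p+d)^+\}$. The loss disappears if the jammer cannot hear the symbols that he jams. Efficient codes attain these capacities. When $d<p<(1+d)/2$, the least error of a deterministic code at rate $\delta$ above the additive capacity is $1/(2\log_2(1/\delta)+O(1))$. Finally, over the binary alphabet, deterministic codes achieve a positive rate against $d$-delay bit flips exactly when $p<(1+d)/4$.
\end{abstract}

\section{Introduction}

Alice has a message $u$ for Bob, and sends it as a codeword $\bx=(x_1,\dots,x_n)$ over a field $\F_q$. Between them sits Calvin, who knows the code and may corrupt $t=pn$ of the symbols. If he sees all of $\bx$ before acting, the best rate over large fields is $(1-2p)^+$. Dey, Jaggi and Langberg~\cite{DJL} showed that Alice can do better when Calvin hears each symbol $dn$ steps late.

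\paragraph{Knowledge sets}
The model of~\cite{DJL} is phrased in terms of {\em knowledge sets}: Calvin's action at position $i$ depends on the symbols $x_j$ with $j\in K_i$. A constant delay is only one way in which such sets arise. Symbols may reach Calvin along routes of different latency, or the jamming may be shared among several stations, each hearing part of the traffic. Our first question is how the capacity depends on the sets $K_1,\dots,K_n$ in general.

Our second question concerns the private randomness, or {\em secret}, that Alice uses to sign her symbols in~\cite{DJL}. One might expect that a random message could supply this randomness. However, Bob has to recover the message, and whatever he can recover from some set of symbols, Calvin can recover from the same set. For which knowledge sets does this matter?

\paragraph{Error model}
An {\em additive} Calvin chooses $e_i$, and Bob receives $y_i=x_i+e_i$. An {\em overwriting} Calvin either lets $x_i$ pass or supplies $y_i$ himself. A {\em jam-or-listen} Calvin never hears the symbols that he corrupts. For delay $d>0$, and with a secret, the capacities found in~\cite{DJL} are
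\begin{equation}\label{eq:old}
C_d^{\tt add}(p)=1-p,\qquad
C_d^{\tt ow}(p)=\begin{cases}\min\{1-p,\,1-2p+d\},&p<1/2,\\ 0,&p\ge 1/2,\end{cases}
\end{equation}
and the jam-or-listen restriction changes neither. We call a code with no secret {\em deterministic}. We average the error probability over a uniform message. (Under maximal error, Calvin could aim at a fixed pair of codewords of a deterministic code, and his knowledge sets would be irrelevant.)

\paragraph{Our results}
We know of no earlier treatment of arbitrary knowledge sets. Related restrictions include the limited-view jammers of Zhang et al.~\cite{ZKBJS}, and the local adversaries of Bishop and Pastro~\cite{BP} in robust secret sharing. With a secret, small-alphabet capacities are known for zero delay~\cite{CJL,ZJLS} and for a class of channels with linear delay~\cite{DJLS10}. The closest work on deterministic codes is by Dey, Jaggi, Langberg and Sarwate~\cite{DJLS16}. For binary erasures with a delay of one bit, they show that a secret gives rate $1-p$ while deterministic codes give at most $1-2p$. In their Section~1.2 they point out that the corresponding comparison for large alphabets has not been studied. Theorems~\ref{thm:general} and~\ref{thm:delay} carry it out.

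We begin with a fixed block length. For $O,S\subseteq[n]$ define
\[
F_O(S)=\begin{cases}
\{i\notin S:\ i\in O\text{ or }S\subseteq K_i\}&\text{in the overwrite model},\\
\{i\notin S:\ i\in O\text{ or }S\cup\{i\}\subseteq K_i\}&\text{in the additive model}.
\end{cases}
\]
Think of $O$ as the positions at which Calvin knows the whole codeword. Then $F_O(S)$ is the set of positions at which he can imitate another codeword that agrees with $\bx$ on $S$. Call $S$ {\em $O$-decisive} if
\[
|S|+\tfrac12|F_O(S)|\ \ge\ n-t,
\]
and let $k(O)$ be the least size of an $O$-decisive set. Put
\[
O_0=\emptyset,\qquad O_{j+1}=\{i:\ K_i\text{ contains an $O_j$-decisive set}\}.
\]
These sets increase, and so reach a limit $O^*$ within $n$ steps. The {\em optimal dimension} is the supremum of those $a\ge0$ for which, for every $\e>0$, some field $\F_q$ admits a code of length $n$ with at least $q^a$ messages and error at most $\e$.

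\begin{theorem}[Arbitrary knowledge sets]\label{thm:general}
Fix $0\le t\le n$, sets $K_1,\dots,K_n\subseteq[n]$ known to all parties, and either error model. The optimal dimension is $k(\emptyset)$ for codes with a secret, and $k(O^*)$ for deterministic codes.
\end{theorem}

For $K_i=[i-D]$ with $D\ge1$, the value of $k(\emptyset)$ is $n-t$ in the additive model. In the overwrite model it is $\min\{n-t,n-2t+D-1\}$ if $2t<n$, and $0$ otherwise. These are the formulas~\eqref{eq:old}. In general the secret can help even against overwriting. For example, take $n=7$, $t=3$, $K_6=\{1,2,3,4\}$, $K_7=\{3,4,5,6\}$, and all other sets empty. Then $k(\emptyset)=4$, $O^*=\{6,7\}$ and $k(O^*)=3$.

The remaining results concern delay $dn$, with $p,d\in(0,1)$ fixed and $n\to\infty$.

\begin{theorem}[$d$-delay without a secret]\label{thm:delay}
Over large alphabets the following hold, and the rates are attained by efficient codes.
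\begin{enumerate}
\item[(a)] In the additive model, the capacity of deterministic codes is
\[
\min\{1-p,\ (1-2p+d)^+\}.
\]
The capacity is the same if the secret may take a fixed number $N$ of values.
\item[(b)] In the additive model, for every $R<1-p$ and $\e>0$, a secret with $N(R,\e,p,d)$ values suffices for rate $R$ and error $\e$ at all large $n$.
\item[(c)] In the overwrite model, the capacity of deterministic codes is $C_d^{\tt ow}(p)$.
\end{enumerate}
\end{theorem}

Thus for $p<1/2$ the entire gap between the two capacities in~\eqref{eq:old} is due to the secret. The two models still differ above capacity. Against overwriting, the error there is at least $1/2-o(1)$. Against additive errors it grows from zero, at an unusual pace.

\begin{theorem}[Error above capacity]\label{thm:above}
Let $d<p<(1+d)/2$ and $\mu=\min\{d,(p-d)/2\}$. Let $P(\delta)$ be the infimum of the limit superior of the error, in the additive $d$-delay model, over sequences of deterministic codes of rate at least $1-2p+d+\delta$ over arbitrary finite fields. For $0<\delta<\mu/2$,
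\[
2\log_2\frac{\mu}{\delta}-2\ \le\ \frac1{P(\delta)}\ \le\ 2\log_2\frac{p-d}{\delta}+3 .
\]
\end{theorem}

In other words, tolerating a small error $\e$ buys an extra rate of $\Theta(2^{-1/(2\e)})$. Next, the equivalence between ordinary and jam-or-listen adversaries also depends on the secret.

\begin{theorem}[Jam-or-listen without a secret]\label{thm:jl}
Over large alphabets, the capacity of deterministic codes against a $d$-delay jam-or-listen adversary is $1-p$ in the additive model and $C_d^{\tt ow}(p)$ in the overwrite model. Both are attained by efficient codes.
\end{theorem}

Our last result is for small alphabets.

\begin{theorem}[Fixed alphabets]\label{thm:small}
Fix $q$ and put $\theta=1-1/q$. In the additive $d$-delay model over $\F_q$, the capacity of deterministic codes is at most $(1+d-2p/\theta)^+$. It is positive if and only if $p<\theta(1+d)/2$.
\end{theorem}

For bit flips the threshold $(1+d)/4$ moves linearly from the Plotkin point $1/4$ to the Shannon point $1/2$. With a secret it is $1/2$ for every $d>0$~\cite{DJLS10}.

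\paragraph{Outline of proof techniques}
The upper bounds start from the familiar attack~\cite{DJL,DJLS13} in which Calvin leaves a set $S$ alone, draws a second codeword consistent with $\bx_S$, and makes the rest of the output symmetric between the two. A good code must therefore reveal the message on $S$. If the code is deterministic, this reveals the codeword too, a weakness that is also exploited in~\cite{DJLS16,BPDK}. Our new step is to iterate. Wherever Calvin hears $S$ he knows everything, which lets him attack a smaller set, which must then reveal the message in turn. For delay $d$, a message revealed by time $\tau n$ must already be revealed by the midpoint of $\tau n$ and $(1-2p+d)n$. This is a backward induction, like the one in the surprise examination paradox. Each halving loses twice the error probability, which explains the logarithm in Theorem~\ref{thm:above}.

The code for Theorem~\ref{thm:general} protects position $i$ by a key that is written into every symbol outside $K_i$. This placement is that of replicated secret sharing~\cite{ISN}. Authenticating one symbol by a key held in another goes back to~\cite{RB} and is used in~\cite{DJL}. The fixed-point property of $O^*$ is exactly what lets Bob recover all the keys, so that they can be part of the message.

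The code for Theorem~\ref{thm:above} divides the messages into classes, which reveal themselves at geometrically spaced times. The name of the class is sent early enough that Calvin cannot suppress it, but too late for him to choose his target. He can then endanger only one class.

\paragraph{Outline}
Section~\ref{sec:def} gives the model and two tools. Sections~\ref{sec:general}, \ref{sec:delay} and~\ref{sec:above} prove Theorems~\ref{thm:general}, \ref{thm:delay} and~\ref{thm:above}, and Section~\ref{sec:conc} lists what remains open. The Appendix has a table of parameters and the proofs of Theorems~\ref{thm:jl} and~\ref{thm:small}, which build on Section~\ref{sec:delay}.

\section{Definitions and Notation}\label{sec:def}

We write $[i]=\{1,\dots,i\}$, which is empty for $i\le0$. The restriction of $\bx$ to $S$ is $\bx_S$, and $\dist$ is Hamming distance.

{\bf Alice:} The message $u\in[M]$ and the secret $s\in[N]$ are independent and uniform. Alice sends $\bx=\bx(u,s)\in\F_q^n$. The secret is not shared with Bob. The code is deterministic if $N=1$.

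{\bf Calvin/Channel:} Calvin has a random string $\omega$, independent of $(u,s)$ and available at all positions. His action at $i$ is a function of $\omega$ and $\bx_{K_i}$. Position $i$ is {\em corrupted} if $y_i\ne x_i$, and he may never corrupt more than $t$ positions. In the $d$-delay model, $t=\lfloor pn\rfloor$ and $K_i=[i-D]$ with $D=\lceil dn\rceil$. There we also write
\[
b=n-2t+D .
\]
A jam-or-listen Calvin hears only the uncorrupted positions of $[i-D]$.

{\bf Bob:} Bob outputs an estimate $\hat u$, which is a possibly randomized function of $\by$.

{\bf Code parameters:} The {\em error} of a code is the maximum over Calvin's strategies of $\Pr[\hat u\ne u]$, and its {\em rate} is $n^{-1}\log_qM$. A rate $R$ is {\em achievable} if for every $\e>0$ and all large $n$ some code has rate at least $R$ and error at most $\e$. The {\em capacity} is the supremum of such rates. ``Large alphabets'' means that $q$ may be chosen with the code. All our impossibility results hold for every $q$. A code is {\em efficient} if $\log q$ and the encoding and decoding times are polynomial in $n$.

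{\bf Packets:} In our large-alphabet codes a symbol, or {\em packet}, is a vector over a prime field $\F_Q$ with $Q>n$. In the $d$-delay model we take $n^4<Q\le2n^4$. A {\em payload of dimension $k$} is a list of $m$ polynomials over $\F_Q$ of degree less than $k$, and $w_i\in\F_Q^m$ is the list of their values at $i$. Any $k$ of the $w_i$ determine the payload. Reed--Solomon decoding recovers it efficiently from $E$ erasures and $E'$ errors whenever $E+2E'\le n-k$~\cite{MS}.

\begin{lemma}\label{lem:rs}
Suppose that Bob knows which of the first $h$ packets are corrupted, and that $h\ge2k+2t-n-1$. Then he can efficiently recover a payload of dimension $k$.
\end{lemma}
\begin{proof}
Let $E$ of these packets be corrupted. If $h-E\ge k$, he interpolates. Otherwise he erases them. At most $t-E$ errors remain, and $E+2(t-E)\le2t-(h-k+1)\le n-k$.
\end{proof}

We also use the manipulation detection code of Cramer et al.~\cite{CDFPW}. For $c\in\F_Q^L$ with $L+2<Q$, and $r\in\F_Q$, let
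\[
H(r,c)=r^{L+2}+\sum_{l=1}^{L}c[l]\,r^l .
\]
A triple $(c,r,\sigma)$ is {\em valid} if $\sigma=H(r,c)$.

\begin{lemma}[\cite{CDFPW}]\label{lem:amd}
Fix $c$ and a nonzero triple $\Delta=(\Delta_c,\Delta_r,\Delta_\sigma)$. Then $(c,r,H(r,c))+\Delta$ is valid for at most $L+1$ values of $r$.
\end{lemma}
\begin{proof}
The polynomial $H(r+\Delta_r,c+\Delta_c)-H(r,c)-\Delta_\sigma$ has degree at most $L+1$ in $r$. If $\Delta_r\neq0$, its coefficient of $r^{L+1}$ is $(L+2)\Delta_r\ne0$. Otherwise it equals $\sum_l\Delta_c[l]r^l-\Delta_\sigma$, which is again nonzero.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

{\bf Proof of Upper bound:}
Fix a code with error $\e$. Let $\beta(S)$ be the least probability of error in guessing $u$ from $\bx_S$. Since $\bx_S$ takes at most $q^{|S|}$ values,
\begin{equation}\label{eq:beta}
\beta(S)\ge1-q^{|S|}/M .
\end{equation}
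Put $B_0=2$ and $B_j=2+2nB_{j-1}$.

\begin{lemma}\label{lem:decisive}
Every $\emptyset$-decisive set $S$ has $\beta(S)\le2\e$. If the code is deterministic, every $O_j$-decisive set $S$ has $\beta(S)\le B_j\e$.
\end{lemma}
\begin{proof}
We use induction on $j$, and do not need determinism for $j=0$. Split $F=F_{O_j}(S)$ into parts $F^1,F^2$ whose sizes differ by at most one, and let $J=[n]\setminus(S\cup F)$. As $S$ is decisive and $n-t$ is an integer,
\[
|J|+\lceil|F|/2\rceil=n-|S|-\lfloor|F|/2\rfloor\le t .
\]

For each possible value $z$ of $\bx_S$, let $\omega$ contain a sample from the law of $(u,s)$ given $\bx_S=z$. Let $(u',s')$ be the sample belonging to the actual value, and let $\bx'$ be its codeword. Given $\bx_S$, the pairs $(u,s)$ and $(u',s')$ are independent and identically distributed. Let $\omega$ also contain a fair coin $\xi\in\{1,2\}$ and uniform symbols for the positions in $J$.

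In the {\em ideal attack}, $\by$ is uniform on $J$, equals $\bx'$ on $F^\xi$, and equals $\bx$ elsewhere. Exchanging the two pairs and flipping $\xi$ preserves both the joint law and $\by$. Hence $\Pr[\hat u\ne u]=\Pr[\hat u\ne u']$. When $u\neq u'$ at least one of these events occurs, so
\[
\Pr[\hat u\ne u]\ge\tfrac12\Pr[u'\ne u]\ge\tfrac12\beta(S).
\]
The last step holds because $u'$ is a guess made from $\bx_S$.

Calvin can follow the ideal attack exactly on $J$, by adding or writing uniform symbols. He can also follow it at $i\in F\setminus O_j$, where he hears $\bx_S$ and, in the additive model, $x_i$. This settles $j=0$.

At $i\in F\cap O_j$, the set $K_i$ contains an $O_{j-1}$-decisive set. So Calvin can guess $u$, and with it $\bx$, with error at most $B_{j-1}\e$. He acts as if this guess were right. He never corrupts a position outside $J\cup F^\xi$, and he departs from the ideal attack with probability at most $nB_{j-1}\e$. Thus $\e\ge\beta(S)/2-nB_{j-1}\e$.
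\end{proof}

Take a smallest decisive set $S$, with $O=\emptyset$ or $O=O^*$ as appropriate. If $M\ge q^a$ with $a>|S|$, then~\eqref{eq:beta} gives $B_n\e\ge1-2^{|S|-a}$. This bound is positive and independent of $q$.

\medskip\noindent
{\bf Proof of Lower bound:}
Let $O=\emptyset$ if a secret is allowed, and $O=O^*$ otherwise. We may assume that $k=k(O)\ge1$. Alice has a payload of dimension $k$. For each $i\notin O$ she also has an independent uniform {\em key}
\[
\rho_i=r_i\in\F_Q\quad\text{if }i\notin K_i,\qquad\qquad
\rho_i=(r_i,z_i)\in\F_Q^2\quad\text{if }i\in K_i .
\]
If a secret is allowed, the keys are the secret. Otherwise they are part of the message.

The {\em body} $c_i$ of packet $i$ consists of $w_i$ and all keys $\rho_j$ with $j\ne i$ and $i\notin K_j$, padded with zeros to length $L=m+2n$. The packet is
\[
x_i=\begin{cases}
(c_i,\ r_i,\ H(r_i,c_i)),&i\notin O,\ i\notin K_i,\\
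(c_i,\ 0,\ z_i+H(r_i,c_i)),&i\notin O,\ i\in K_i,\\
(c_i,\ 0,\ 0),&i\in O.
\end{cases}
\]
Thus $\rho_i$ can be read from every packet outside $K_i$. On the other hand, once the payload and the other keys are fixed, $c_i$ is fixed and $\bx_{K_i}$ is independent of $r_i$. Indeed, the only packet in $K_i$ that can involve $r_i$ is packet $i$, and there $z_i$ masks it.

\begin{claim}\label{cl:keys}
With probability at least $1-n(L+1)/Q$, the following holds for every corrupted $i\notin O$ and every codeword $\bx'$ with $x'_i=y_i$. The $i$th key $\rho_i'$ of $\bx'$ differs from $\rho_i$, and in the additive model $i\in K_i$.
\end{claim}
\begin{proof}
Fix $i\notin O$. Condition on the payload, the other keys, $\omega$ and $\bx_{K_i}$. Calvin's action at $i$ is now fixed, while $r_i$ is uniform. There are three cases.

If $i\in K_i$, then $x_i$ and $y_i$ are fixed. Suppose that $y_i=x_i'\ne x_i$ and $\rho'_i=\rho_i$. Then $y_i-x_i$ is a fixed nonzero triple with middle entry $0$, and adding it to $(c_i,r_i,H(r_i,c_i))$ gives a valid triple. By Lemma~\ref{lem:amd} this has probability at most $(L+1)/Q$.

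If $i\notin K_i$ and Calvin overwrites, then $y_i$ is fixed. Its middle entry equals $r_i$ with probability $1/Q$.

If $i\notin K_i$ and Calvin adds a nonzero error, then $y_i=x_i'$ requires $y_i$ to be valid. By Lemma~\ref{lem:amd} this has probability at most $(L+1)/Q$.

A union bound over $i$ finishes the proof.
\end{proof}

For a codeword $\bx'$ let $A(\bx')=\{i:x_i'=y_i\}$. Call $\bx'$ a {\em candidate} if $|A(\bx')|\ge n-t$. Say that $\bx'$ {\em explains} $\bx''$ if
\[
A(\bx'')\setminus A(\bx')\ \subseteq\ F_O\bigl(A(\bx')\cap A(\bx'')\bigr).
\]
Bob outputs the message of any candidate that explains all candidates.

Assume the event of Claim~\ref{cl:keys}. The true codeword $\bx$ is a candidate. Let $\bx'$ be any candidate and put $S=A(\bx)\cap A(\bx')$. Take $i\in A(\bx')\setminus A(\bx)$ with $i\notin O$. Then $\rho_i'\ne\rho_i$, so $\bx$ and $\bx'$ differ at every position outside $K_i$. Hence $S\subseteq K_i$, and in the additive model also $i\in K_i$. So $\bx$ explains $\bx'$, and Bob has a candidate to output.

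Suppose that he chooses $\bx'$. Then $\bx'$ explains $\bx$ as well, so the symmetric difference of $A(\bx)$ and $A(\bx')$ lies in $F_O(S)$. Therefore
\[
2(n-t)\le|A(\bx)|+|A(\bx')|\le2|S|+|F_O(S)|,
\]
and $S$ is $O$-decisive. In particular $|S|\ge k$, and the two payloads agree. If $O=O^*$, then no $K_i$ with $i\notin O^*$ contains $S$. So each key can be read from some packet in $S$, and the keys agree too. In both cases Bob is right.

The code has $M\ge Q^{mk}$ and $q=Q^{m+2n+2}$. Taking $m$ large, and then $Q$ large, proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:delay}}\label{sec:delay}

{\bf Proof of Upper bound:}
We start with (c), where the attack is that of~\cite{DJL}. The set $[n-t]$ is always $\emptyset$-decisive. So is $[b-1]$ when $D\le t<n/2$, and so is the empty set when $2t\ge n$ (for $p\ge 1/2$ this includes all even $n$). By Lemma~\ref{lem:decisive} and~\eqref{eq:beta}, any fixed rate above $C_d^{\tt ow}(p)$ forces error $1/2-o(1)$ at these block lengths.

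For (a) we need a form of the induction whose loss does not grow with $n$. Fix a code with error $\e$ in the additive model. Let $Z(\ell)$ be the number of distinct prefixes of length $\ell$ among its codewords.

\begin{lemma}\label{lem:step}
{\rm(i)} $Z(n-t)\ge(1-\e)M$.

{\rm(ii)} Let $0\le\ell\le\tau\le n$, and put $J=\{i\in[n]:\ell<i<\tau+D\}$ and $T=\{i\in[n]:i\ge\tau+D\}$. If $|J|+\lceil|T|/2\rceil\le t$, then
\[
Z(\tau)\le N\,Z(\ell)+2\e MN .
\]
\end{lemma}
\begin{proof}
(i) Calvin adds uniform symbols to the last $t$ positions. The law of $\hat u$ then depends only on the prefix $z$ of length $n-t$. So Bob succeeds with probability at most $M^{-1}\sum_u\sum_z\Pr[\hat u=u\mid z]=Z(n-t)/M$.

(ii) For each prefix of length $\tau$, choose one pair $(u,s)$ that produces it, and call this pair a {\em representative}. Take a maximal matching on the representatives in which partners have the same prefix of length $\ell$ and different messages. The unmatched representatives with a given prefix of length $\ell$ all have the same message, so there are at most $N$ of them. For each two partners, with codewords $\bx'$ and $\bx''$, fix a word $\mathbf v\in\F_q^T$ within distance $\lceil\dist(\bx'_T,\bx''_T)/2\rceil$ of both $\bx'_T$ and $\bx''_T$.

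Calvin adds uniform symbols on $J$. At each position of $T$ he has heard $\bx_{[\tau]}$, so he knows the codeword $\tilde\bx$ of its representative. If that representative is matched, he adds $\mathbf v-\tilde\bx_T$ on $T$. Whatever Alice sent, he corrupts at most $|J|+\lceil|T|/2\rceil$ positions.

If Alice's pair is either of two partners, Bob receives their common prefix, then uniform symbols, then $\mathbf v$. The two conditional error probabilities therefore sum to at least $1$. So the matching has at most $\e MN$ edges.
\end{proof}

Part (i) bounds the capacity by $1-p$. Now let $d<p$, and put
\[
a_j=\lfloor(t-D)/2^j\rfloor,\qquad \ell_j=\max\{0,\,b+a_j\},
\]
so that $\ell_0=n-t$. If $\ell_j>0$, take $\tau=\ell_j$ and $\ell=\ell_{j+1}$. Then $|T|=2(t-D)+1-a_j$, and
\[
|J|\le\lceil a_j/2\rceil+D-1,\qquad \lceil|T|/2\rceil=t-D+1-\lceil a_j/2\rceil .
\]
These sum to at most $t$, so part (ii) gives $Z(\ell_{j+1})\ge Z(\ell_j)/N-2\e M$. This inequality is trivial if $\ell_j=0$. By induction $Z(\ell_j)/M\ge N^{-j}-(2j+1)\e$, and hence
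\begin{equation}\label{eq:unravel}
(2j+1)\,\e\ \ge\ N^{-j}-q^{\ell_j}/M .
\end{equation}
As $n\to\infty$, the ratio $\ell_j/n$ tends to $(1-2p+d+2^{-j}(p-d))^+$. Given a rate above $(1-2p+d)^+$, fix $j$ so that this limit is below the rate. Then $q^{\ell_j}/M\to0$, and for fixed $N$ the error stays bounded away from zero.

\medskip\noindent
{\bf Proof of Lower bound:}

{\em Part (a).} Let $k=\min\{n-t,b\}$, which we may assume is positive, and let $h=\min\{n,k+D-1\}$. The message is a payload of dimension $k$ together with one more polynomial $f$ of degree less than $k$. Alice sends
\begin{equation}\label{eq:poly}
x_i=\bigl(w_i,\ f(i),\ H(f(i),w_i)\bigr).
\end{equation}
At a position $i\le h$, Calvin has heard at most $k-1$ other packets. Given these, the payload and $\omega$, the value $f(i)$ is uniform. By Lemma~\ref{lem:amd}, with probability at least $1-n(m+1)/Q$ the corrupted packets in $[h]$ are exactly the invalid ones.

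Both $k+D-1$ and $n$ are at least $2k+2t-n-1$, the first because $k\le b$ and the second because $k\le n-t$. So Lemma~\ref{lem:rs} recovers all $m+1$ polynomials. The rate is $\frac kn\cdot\frac{m+1}{m+2}$, and we take $m$ to be a large constant.

\medskip
{\em Part (b).} Fix a small $\gamma>0$, and let $m=\lceil1/\gamma\rceil$ and $k=n-t-\lceil\gamma n\rceil$. The message is a payload of dimension $k$. Cut $[n]$ into at most $\lceil1/d\rceil$ intervals of length at most $D$. For each interval Alice draws an independent $r$ from a fixed set of $N_0=\lceil(m+1)/(\gamma\e)\rceil$ field elements. She sends $(w_i,r,H(r,w_i))$ at each position $i$ of that interval.

When Calvin acts at $i$, he has heard nothing from its interval. By Lemma~\ref{lem:amd}, the expected number of corrupted but valid packets is at most $n(m+1)/N_0\le\gamma\e n$. With probability at least $1-\e$ there are at most $\gamma n$ of them. Bob erases the invalid packets, and then $E+2E'\le t+\gamma n\le n-k$. The secret takes at most $N_0^{\lceil1/d\rceil}$ values, and the rate approaches $1-p$ as $\gamma\to0$.

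\medskip
{\em Part (c).} Let $p<1/2$, $k=\min\{n-t,b-1\}$, $h=\min\{n,k+D-1\}$ and $m=n^2$. The message is a payload of dimension $k$ together with a vector $r\in\F_Q^h$. Packet $j$ is
\[
\bigl(w_j,\ r_1,\dots,r_{\min\{h,\,j+D-1\}}\bigr),
\]
padded to length $m+n$. For $j\le h$, the entry $r_j$ occurs in packet $j$ but in no packet of $K_j$. So with probability at least $1-n/Q$, no corrupted packet $j\le h$ shows the right value of $r_j$. Assume that this is so.

For $\rho\in\F_Q^h$, let $A(\rho)$ be the set of $j$ such that $y_j$ shows $\rho_1,\dots,\rho_{\min\{h,j+D-1\}}$. Every packet $j\ge k$ shows a complete vector. Call such a vector $\rho$ a {\em candidate} if $|A(\rho)|\ge n-t$. There are at most $n$ candidates, and $r$ is one of them since $n-k+1>t$.

Let candidates $\rho$ and $\rho'$ first differ at index $i$. Then $A(\rho)\cap A(\rho')\subseteq[i-D]$. This intersection is nonempty since $2t<n$. So $W=\{j:i-D<j<i\}$ is a set of $D-1$ positions. Say that $\rho$ {\em beats} $\rho'$ if $A(\rho)$ meets $W$.

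No candidate $\rho$ beats $r$. Indeed, a packet $j\in W\cap A(\rho)$ would show $\rho_i\ne r_i$, and so be corrupted, yet it would show $\rho_j=r_j$. Conversely, $r$ beats every other candidate $\rho$. Otherwise neither $A(r)$ nor $A(\rho)$ meets $W$, and
\[
2(n-t)\le|A(r)\cup A(\rho)|+|A(r)\cap A(\rho)|\le(n-D+1)+(i-D)\le n-D+k,
\]
which contradicts $k<b$.

Bob thus finds $r$ as the only unbeaten candidate. The corrupted packets in $[h]$ are those outside $A(r)$, and Lemma~\ref{lem:rs} applies as in part (a). The rate is at least $\frac kn\cdot\frac m{m+n}$. \qed

\section{Proof of Theorem~\ref{thm:above}}\label{sec:above}

{\bf Proof of Upper bound:}
Use~\eqref{eq:unravel} with $N=1$ and $j=\lfloor\log_2((p-d)/\delta)\rfloor+1$. Since $2^{-j}(p-d)<\delta$, we have $q^{\ell_j}/M\to0$. Hence $1/P(\delta)\le2j+1\le2\log_2((p-d)/\delta)+3$.

\medskip\noindent
{\bf Proof of Lower bound:}
Let $g=\lceil\log_2(\mu/\delta)\rceil-1\ge1$. It suffices to construct codes with error $1/(2g)+o(1)$. Choose $\delta'>\delta$ with $2^g\delta'<\mu$, and put
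\[
\lambda_\nu=2^\nu\lceil\delta'n\rceil,\qquad \tau_\nu=b+\lambda_\nu\qquad(0\le\nu\le g).
\]
For large $n$ we have $b\ge1$ and
\begin{equation}\label{eq:lambda}
\lambda_\nu\le\min\{D,\ (t-D)/2\}.
\end{equation}

The message consists of a payload of dimension $k=b+\lambda_0$ with $m=n^2$, a vector $r\in\F_Q^n$, and a {\em class} $\nu\in[g]$. Packet $i$ is $(c_i,r_i,H(r_i,c_i))$. Its body $c_i$ has length $L=m+n$ and contains:
\begin{itemize}
\item the payload symbol $w_i$;
\item the class $\nu$ if $i\ge b$, and zero otherwise;
\item all $r_j$ with $j\ne i$ if $i\ge\tau_\nu$, and zeros otherwise.
\end{itemize}
Thus each packet from $\tau_\nu$ onwards shows all of $r$. The rate is at least $\frac kn\cdot\frac m{m+n+2}$, which exceeds $1-2p+d+\delta$ for large $n$.

Let $h=\tau_\nu+D-1$. For $i\le h$, neither $c_i$ nor $\bx_{K_i}$ involves $r_i$. By Lemma~\ref{lem:amd}, with probability $1-O(1/n)$ the corrupted packets in $[h]$ are exactly the invalid ones. We analyze the decoder on this event.

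\medskip\noindent
{\bf Decoding algorithm:}
\begin{enumerate}
\item {\em The class.} If one of the packets $b,\dots,b+D-1$ is valid, Bob reads $\nu$ from it. Otherwise all $D$ of them are corrupted. At most $t-D$ of the $2(t-D)+1$ later packets are then corrupted, and a majority vote among those gives $\nu$.

\item {\em The payload.} Bob now knows $h$. Since $\lambda_\nu\ge2\lambda_0$,
\[
h\ \ge\ b+2\lambda_0+D-1\ =\ 2k+2t-n-1 .
\]
So Lemma~\ref{lem:rs} gives the payload.

\item {\em The vector $r$.} If one of the packets $\tau_\nu,\dots,h$ is valid, Bob reads $r$ from it. Otherwise, let $E$ be the number of invalid packets before $\tau_\nu$. There are $G=2(t-D)+1-\lambda_\nu$ packets after $h$, and at most $t-D-E$ of them are corrupted. Bob lists the vectors shown by at least
\[
G'=t-D+1-\lambda_\nu+E
\]
of these packets, and picks one uniformly at random.
\end{enumerate}

The list in Step~3 contains $r$. It has at most two entries, since $3G'-G\ge t-D+2-2\lambda_\nu>0$ by~\eqref{eq:lambda}. It has only one entry if $2E\ge\lambda_\nu$, since $2G'-G=1-\lambda_\nu+2E$.

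Fix the payload, $r$ and $\omega$, and consider the $g$ transmissions obtained by varying the class. Call $\nu$ {\em exposed} if, in its transmission, Calvin corrupts all of $\tau_\nu,\dots,\tau_\nu+D-1$ and fewer than $\lambda_\nu/2$ earlier positions. On the event above, Bob can err only if the class is exposed, and then with probability at most $1/2$.

\begin{claim}
At most one class is exposed.
\end{claim}
\begin{proof}
The packets before $b$ do not depend on the class. So Calvin adds the same errors to positions $1,\dots,b+D-1$ in all $g$ transmissions. Suppose that $\nu$ is exposed and $\nu'>\nu$. By~\eqref{eq:lambda}, $\tau_{\nu'}-1\le b+D-1\le\tau_\nu+D-1$. Hence the positions $\tau_\nu,\dots,\tau_{\nu'}-1$ are corrupted in the transmission for $\nu$, and therefore also in that for $\nu'$. There are $\lambda_{\nu'}-\lambda_\nu\ge\lambda_{\nu'}/2$ of them, so $\nu'$ is not exposed.
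\end{proof}

The class is uniform, and independent of the payload, $r$ and $\omega$. The error is therefore at most $1/(2g)+O(1/n)$. \qed

\section{Conclusion}\label{sec:conc}

Over large alphabets, the optimal rate against any fixed family of knowledge sets is given by its smallest decisive set. Alice's secret matters because it stops Calvin from using one decisive set to create smaller ones.

Two problems remain. The decoder of Theorem~\ref{thm:general} searches over all codewords, and we do not know whether every family of knowledge sets admits an efficient decoder at the optimal rate. Also, for a fixed alphabet we have found where the deterministic capacity vanishes, but not its value where it is positive.

\appendix

\section{List of parameters of our codes}

The table lists our deterministic large-alphabet codes for the $d$-delay model. Here $Q=\Theta(n^4)$. Where $m$ appears it is a constant, and the stated rate is approached as $m$ grows.

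\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
Theorem & Adversary & Rate & $q$ & Error\\ \hline
\ref{thm:delay}(a) & additive & $\min\{1-p,(1-2p+d)^+\}$ & $Q^{m+2}$ & $O(n^{-3})$\\
\ref{thm:delay}(c) & overwrite & $C_d^{\tt ow}(p)$ & $Q^{n^2+n}$ & $O(n^{-3})$\\
\ref{thm:above} & additive & $1-2p+d+\delta$ & $Q^{n^2+n+2}$ & $\frac1{2g}+O(n^{-1})$\\
\ref{thm:jl} & additive, jam-or-listen & $1-p$ & $Q^{m+2}$ & $O(n^{-3})$\\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:jl}}

In the overwrite model, the attack used for Theorem~\ref{thm:delay}(c) listens only to the set $S$, which it does not corrupt. So it is available to a jam-or-listen Calvin. The code of that part also works against him, since he is weaker.

In the additive model, the attack of Lemma~\ref{lem:step}(i) does not listen at all, and gives the upper bound $1-p$. For the lower bound use the code~\eqref{eq:poly} with $k=n-t$. Bob interpolates all $m+1$ polynomials from the first $k$ valid packets.

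Fix the payload and $\omega$. Consider a possible view of Calvin at position $i$ that contains fewer than $k$ packets. Which packets he hears is determined by the packets that he heard earlier. So this view occurs exactly when $f$ takes specified values at fewer than $k$ specified points, none equal to $i$. Given the view, $f(i)$ is therefore uniform. By Lemma~\ref{lem:amd} and a union bound, with probability at least $1-n(m+1)/Q$, every packet that he corrupts before hearing $k$ packets is invalid.

There are at least $k$ uncorrupted packets, and Calvin cannot have heard $k$ packets before the $k$th of them is sent. So on this event the first $k$ valid packets are uncorrupted, and Bob is right. \qed

\section{Proof of Theorem~\ref{thm:small}}

{\bf Proof of Upper bound:}
We may assume that $(1+d-2p/\theta)^+<1$. Take any $\alpha$ strictly between this number and $1$. Choose $\gamma>0$ with $\theta(1-\alpha+d)/2+4\gamma<p$, and let $\Lambda=\lceil1/\gamma\rceil+1$. Fix a deterministic code with error $\e$. Let $\alpha n\le\ell\le\tau\le n$ with $\tau-\ell\le\gamma n$, and define $J$ and $T$ as in Lemma~\ref{lem:step}. Whether or not $T$ is empty,
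\[
|J|+|T|/2\le\gamma n+(n-\tau+D)/2 .
\]
We repeat the proof of Lemma~\ref{lem:step}(ii) with two changes.

First, partners must also be within distance $(\theta+\gamma)|T|$ on $T$. By Plotkin's counting argument, any $\Lambda$ words in $\F_q^T$ have average pairwise distance at most $\theta|T|\Lambda/(\Lambda-1)\le(\theta+\gamma)|T|$. Distinct representatives have distinct messages, as $N=1$. So fewer than $\Lambda$ representatives with a given prefix of length $\ell$ are unmatched.

Second, Calvin draws his uniform noise for $J$ in advance, and replaces it by zero if its weight exceeds $\theta|J|+\gamma n$. By Hoeffding's inequality this has probability at most $e^{-2\gamma^2n}$. For large $n$ the number of positions that he corrupts is at most
\[
\theta|J|+\gamma n+\tfrac12(\theta+\gamma)|T|+1\ \le\ \tfrac12\theta(n-\tau+D)+3\gamma n\ \le\ t .
\]

The error probabilities of two partners now sum to at least $1-2e^{-2\gamma^2n}\ge1/2$. Hence $Z(\tau)\le\Lambda Z(\ell)+4\e M$. We have $Z(n)\ge(1-\e)M$, and for large $n$ we can go from $n$ to $\lceil\alpha n\rceil$ in at most $\Lambda$ such steps. Thus
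\[
q^{\lceil\alpha n\rceil}/M\ \ge\ \Lambda^{-\Lambda}-(4\Lambda+1)\e ,
\]
and no rate above $\alpha$ is achievable.

\medskip\noindent
{\bf Proof of Lower bound:}
Suppose that $p<\theta(1+d)/2$, and choose $\gamma>0$ with $p<(\theta-\gamma)(1+d)/2$. Each codeword has a {\em head} of length $D$ and a {\em tail} of length $n-D$. Take $M=\lceil e^{\eta n}\rceil$, with $\eta>0$ small enough that two conditions hold for large $n$. First, $Me^{-2\gamma^2D}\le1/n$. Second, there are $M$ tails at pairwise distance at least $(\theta-\gamma)(n-D)$, as the Gilbert--Varshamov bound provides.

We choose the heads by the standard argument for oblivious jammers (cf.~\cite{CN}). Draw $\mathbf h_1,\dots,\mathbf h_M\in\F_q^D$ independently and uniformly. Call two words of $\F_q^D$ {\em close} if their distance is at most $(\theta-\gamma)D$. For $\mathbf e\in\F_q^D$, call $u$ {\em bad} if $\mathbf h_u+\mathbf e$ is close to $\mathbf h_v$ for some $v\ne u$.

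Given $\mathbf h_1,\dots,\mathbf h_{u-1}$, the probability that this happens for some $v<u$ is at most $Me^{-2\gamma^2D}\le1/n$. By the Azuma--Hoeffding inequality, it happens for more than $2M/n$ messages with probability at most $e^{-2M/n^2}$. The same holds for $v>u$, by reversing the order. Since $2q^De^{-2M/n^2}<1$ for large $n$, we can fix heads such that every $\mathbf e$ has at most $4M/n$ bad messages.

If some head is close to $\by_{[D]}$, Bob outputs its message. Otherwise he decodes to the nearest tail.

Calvin's error $\mathbf e$ on $[D]$ is independent of $u$, because $K_i$ is empty for $i\le D$. So with probability at least $1-4/n$, no wrong head is close to $\by_{[D]}$. If the true head is close, Bob is then right. If it is not, Calvin has corrupted more than $(\theta-\gamma)D$ positions of the head. The number of errors in the tail is then less than
\[
t-(\theta-\gamma)D\ <\ \tfrac12(\theta-\gamma)(n-D),
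\]
and the nearest tail is the true one. \qed

\end{document}
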